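\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{proposition}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newcommand{\WVaR}{\operatorname{WVaR}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cC}{{\mathcal C}}

\begin{document}

\title[exact worst case value at risk]
{The exact worst case value at risk for a sum of $n$ dependent random variables with a known common covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franke and Stolz described the worst case Value at Risk of a sum of two risks with known marginals and covariance by an infinite dimensional dual program. We solve the corresponding problem for $n\ge3$ identically distributed risks with a common covariance. For decreasing densities, under an explicit condition on $n$, we obtain the exact worst case Value at Risk for every feasible covariance, together with extremal couplings and explicit dual solutions. The same formula holds for lognormal, gamma and many other unimodal laws when $n$ is large.
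\end{abstract}

\maketitle

\section{Introduction}

The capital held against a portfolio of losses $X_1,\ldots,X_n$ is usually tied to a high quantile of $S=X_1+\ldots+X_n$. The laws of the $X_i$ and their covariances can often be estimated, but they do not determine this quantile. A prudent risk manager will ask for its largest value over all joint distributions that agree with the estimates.

For $n=2$, Franke and Stolz \cite[Thm.~2.1]{FS} wrote this question as a linear program and proved that there is no duality gap. Every feasible point of their dual yields a bound on the worst case Value at Risk. Their theorem does not identify the best bound or the worst dependence structure, and it leaves open whether the dual has a maximizer.\\

This paper answers these questions for homogeneous portfolios of $n\ge3$ risks. There are three regimes. For small covariances the worst case increases with the covariance. On an interval with explicit endpoints it is the same as without any information on dependence. For large covariances it decreases again. The reason an exact answer exists is that, among all sums with ${\mathbb P}(S<z)\le\alpha$, there is a largest one in convex order and, unless the portfolio is too small, also a smallest one. Most of our work goes into constructing these two sums.\\

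Let us compare this with earlier work before stating the results in Section \ref{results}. Zaev \cite{Zaev} proved duality for any number of marginals under general linear constraints. For two marginals, Moameni and Temgoua \cite{MT} proved dual attainment under a non-degeneracy condition. Both results concern continuous costs, and neither evaluates the program. Bounds for two risks with a given measure of association are found in \cite{KLN}.

Without a covariance constraint, the worst case for $n$ risks with a decreasing tail density is due to Wang, Peng and Yang \cite{WPY} and to Puccetti and R\"uschendorf \cite{PR}. The unconstrained smallest sum in convex order is due to Wang and Wang \cite{WW} and to Bernard, Jiang and Wang \cite{BJW}. We rely on the main tool of these papers, complete mixability.

The closest result is that of Bernard, R\"uschendorf and Vanduffel \cite{BRV}. Given a bound on the variance of $S$, they bound the Value at Risk by the minimum of Cantelli's bound and the sum of the marginal expected shortfalls, and they approximate the true value by a rearrangement algorithm. Their bound is never attained for the marginals considered here, and it does not see the third regime. De Vecchi, Nendel and Vanduffel \cite{DNV} give sufficient conditions under which information on correlations leaves the worst case unchanged. In our setting we obtain a necessary and sufficient condition.

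\section{Worst case analysis for $n$ risks with a common covariance}
\label{results}

Throughout, $n\ge3$, $0<\alpha<1$ and $p:=1-\alpha$. The law $P$ lives on $(0,\infty)$, has a finite second moment, and has a continuous, strictly positive density $f$ there. Let $F$ be its distribution function, $\bar F:=1-F$ and $v:=F^{-1}(\alpha)$. We write $m$ for the mean of $P$, and $m_-$, $m_+$ for its conditional means below and above $v$.

Let $\cM_n(P)$ be the set of laws on $(0,\infty)^n$ with all marginals equal to $P$, and let
$$\cM_n(P,k):=\Big\{\mu\in\cM_n(P):\ \int x_ix_j\,d\mu=k\ \text{ for all } i\ne j\Big\}.$$
With $S:=x_1+\ldots+x_n$, every $\mu\in\cM_n(P,k)$ satisfies
$$\int S^2\,d\mu=V:=n\int x^2\,P(dx)+n(n-1)k.$$
Following \cite{FS}, we define
$$\WVaR_\alpha(P,k):=\inf\Big\{z:\ \inf_{\mu\in\cM_n(P,k)}\mu(S<z)\ge\alpha\Big\}.$$
The $n$-variate versions of the primal and dual programs of \cite{FS} are the two sides of the evident inequality
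\begin{equation}\label{duality}
\inf_{\mu\in\cM_n(P,k)}\mu(S<z)\ \ge\ \sup_{(\varphi,\tau)\in{\mathcal U}(z)}\Big(n\int\varphi\,dP+\tau V\Big).
\end{equation}
Here ${\mathcal U}(z)$ consists of the pairs of a continuous $P$-integrable function $\varphi$ on $(0,\infty)$ and a real number $\tau$ such that $\sum_i\varphi(x_i)+\tau S^2\le1_{\{S<z\}}$ on $(0,\infty)^n$.\\

The solution is expressed through two functions familiar from \cite{WW,WPY}. For $0\le q<\beta\le1$ and $0\le u<(\beta-q)/n$, put
\begin{align*}
H_{q,\beta}(u)&:=F^{-1}(\beta-u)+(n-1)F^{-1}\big(q+(n-1)u\big),\\
A_{q,\beta}(u)&:=\frac{n}{\beta-q-nu}\int_{q+(n-1)u}^{\beta-u}F^{-1}(t)\,dt.
\end{align*}
The proofs will show that the following definitions make sense under our hypotheses.

\emph{Large covariances.} Let $\zeta(\beta):=\min_uA_{\alpha,\beta}(u)$ and $z^*:=\zeta(1)$. The number $z^*$ is the unconstrained worst case of \cite{WPY}, and $\zeta$ is an increasing bijection from $(\alpha,1]$ onto $(nv,z^*]$. For $z=\zeta(\beta)$ let $J:=\{x:\ z-(n-1)v<x<F^{-1}(\beta)\}$, which may be empty. For $x\in J$ let $y(x)$ be the smallest solution $y\ge v$ of
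\begin{equation}\label{defy}
F(y)-\alpha+(n-1)F\big(z-(n-1)y\big)=(n-1)F(x).
\end{equation}
Set $V^+(nv):=n^2\int x^2\,P(dx)$ and
\begin{align*}
V^+(z):={}&n^2\int_{(0,\alpha)\cup(\beta,1)}F^{-1}(t)^2\,dt+(\beta-\alpha)z^2\\
&+n\int_J\Big(\big(x+(n-1)y(x)\big)^2-z^2\Big)P(dx).
\end{align*}

\emph{Small covariances.} Write $H:=H_{0,1}$ and $A:=A_{0,1}$. Let $u_0$ be the smallest $u>0$ with $H(u)=A(u)$, and let $z_0:=H(u_0)$. For $z\ge z_0$ let $u=u(z)\in(0,u_0]$ solve $H(u)=z$, and set
\begin{align*}
c=c(z)&:=\frac1\alpha\Big(nm-(p-nu)z-n\int_0^uH(t)\,dt\Big),\\
V^-(z)&:=\alpha c^2+(p-nu)z^2+n\int_0^uH(t)^2\,dt.
\end{align*}

Our condition on the size of the portfolio is that there exist $0<s<r$ such that, with $g:=\min(f,f(r))+(f-f(s))^+$,
\begin{equation}\label{size}
\begin{gathered}
n\bar F(r)+\int_0^\infty g(x)\,dx\le p,\qquad \int_0^\infty(x-m)g(x)\,dx\le0,\\
r\ge2m_+,\qquad H(\bar F(r))\le nm_-.
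\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Let $f$ be nonincreasing and assume \eqref{size}.
\begin{itemize}
\item[(a)] $V^-$ is continuous and strictly increasing on $[z_0,z^*]$, $V^+$ is continuous and strictly decreasing on $[nv,z^*]$, and $V^-(z^*)\le V^+(z^*)$. The set $\cM_n(P,k)$ is nonempty if and only if $V^-(z_0)\le V\le V^+(nv)$.
\item[(b)] For every such $k$,
\begin{equation}\label{formula}
\WVaR_\alpha(P,k)=\begin{cases}
(V^-)^{-1}(V)&\text{if } V\le V^-(z^*),\\
z^*&\text{if } V^-(z^*)\le V\le V^+(z^*),\\
(V^+)^{-1}(V)&\text{if } V>V^+(z^*).
\end{cases}
\end{equation}
\item[(c)] If $V=V^-(z)$ with $z_0<z\le z^*$, or $V=V^+(z)$ with $nv<z<z^*$, then both sides of \eqref{duality} equal $\alpha$ and both are attained. Dual maximizers are given by \eqref{duallow} and \eqref{dualup} below.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
~
\begin{itemize}
\item[(1)] For every nonincreasing $f$, condition \eqref{size} holds for all large $n$. Indeed, choose $s$ with $\int(f-f(s))^+=p/2$. The ratio $(f-f(s))^+/f$ is nonincreasing and not constant, so $\int(x-m)(f-f(s))^+\,dx<0$. Now take $r=nm_-/2$. Then $n\bar F(r)\to0$, $\int(1+x)\min(f,f(r))\,dx\to0$ and $H(\bar F(r))/n\to m_-/2$. Moderate sizes often suffice, as direct substitution shows in these cases:
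$$\begin{array}{l|c|c|c|c}
\bar F(x)&\alpha&n&r&s\\ \hline
e^{-x}&0.95&\ge10&0.8\,n&0.2\\
e^{-x}&0.99&\ge12&0.95\,n&0.05\\
(1+x)^{-3}&0.95&\ge40&0.35\,n&0.08
\end{array}$$
\item[(2)] The third line of \eqref{formula} holds for every $n\ge3$, without \eqref{size}, as soon as $f$ is nonincreasing on $[M,\infty)$ for some $M<v$. The first line does need a restriction on $n$. Its extremal sum takes a value $c\le nm$ with probability at least $\alpha$, and since $S\ge x_1$ this forces $n\ge v/m$. We do not determine the worst case for small covariances in such small portfolios.
\item[(3)] The bound of \cite{BRV} is $\min\{nm+\sigma\sqrt{\alpha/p},\ nm_+\}$, where $\sigma^2=V-n^2m^2$. It bounds the mean of the upper $p$-tail of $S$. As $S$ is unbounded, it is strictly larger than \eqref{formula}. The exact solution of the problem of \cite{BRV}, in which the variance is only bounded above by $\sigma^2$, is $(V^-)^{-1}(\min\{V,V^-(z^*)\})$.
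\item[(4)] If the mixed moments $\int x_ix_j\,d\mu$ are known but unequal, let $k$ be their average. A random permutation of the coordinates shows that \eqref{formula} is still an upper bound. It is the best one that depends only on this average.
\end{itemize}
\end{remark}

Many loss densities vanish at the origin. They are covered by the following variant, in which the required size of the portfolio is no longer explicit.

\begin{theorem}\label{variant}
Let $f$ be nondecreasing on $(0,M]$ and nonincreasing on $[M,\infty)$, where $0<M<v$. Suppose that
\begin{equation}\label{reg}
\lim_{x\to\infty}\frac{xf(x)}{\bar F(x)}\,F^{-1}\big(\bar F(x)^{1/2}\big)=0.
\end{equation}
Then there is $n_0=n_0(P,\alpha)$ such that all conclusions of Theorem \ref{main} hold for $n\ge n_0$.
\end{theorem}

Condition \eqref{reg} holds for regularly varying tails, where the first factor is bounded. It holds for lognormal laws, where the factors are $O(\log x)$ and $O(x^{-\kappa})$ for some $\kappa>0$. It also holds for gamma and Weibull laws, where the first factor grows polynomially and the second decays faster than any power.

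\section{Proof of Theorem \ref{main}}
\label{proofmain}

Put $\cC(z):=\{\mu\in\cM_n(P):\mu(S<z)\le\alpha\}$. Recall that $S$ is smaller than $S'$ in convex order if the means agree and ${\mathbb E}(S-t)^+\le{\mathbb E}(S'-t)^+$ for all $t$. For $S\ge0$ we have
\begin{equation}\label{square}
S^2=2\int_0^\infty(S-t)^+\,dt.
\end{equation}
Hence convex order implies the order of finite second moments, strictly unless the laws coincide.

The mean of a finite measure is that of its normalization. A finite measure $\rho$ on ${\mathbb R}$ is called \emph{$z$-mixable} if some measure on $\{S=z\}\subset{\mathbb R}^n$ has all marginals equal to $\rho$, and \emph{mixable} if this holds for some $z$. The $z$-mixable measures form a convex cone and have mean $z/n$. We use the following theorem of Wang and Wang \cite{WW}.

\begin{proposition}\label{ww}
A finite measure on $[a,b]$ with nonincreasing density and mean $z/n$ is $z$-mixable if $b+(n-1)a\le z$.
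\end{proposition}

Our second building block is elementary. Given a finite measure $\rho$ and a map $\eta$, send $x$ to the vector with $x$ in position $i$ and $\eta(x)$ in all other positions, and add the images of $\rho$ for $i=1,\ldots,n$. We call the result the \emph{star} of $(\rho,\eta)$. Each of its marginals is $\rho+(n-1)\rho\circ\eta^{-1}$. Taking $\eta(x)=(z-x)/(n-1)$ and writing
$$f_z(y):=(n-1)^2f\big(z-(n-1)y\big),$$
we find for $0<b\le b'<z$ that
\begin{equation}\label{fill}
f\,1_{[b,b']}+f_z\,1_{[\frac{z-b'}{n-1},\frac{z-b}{n-1}]}\quad\text{is the density of a $z$-mixable measure.}
\end{equation}
This measure has mass $nP[b,b']$.

Call $a\in(0,z/n)$ \emph{balanced} for $z$ if $f$ is nonincreasing on $[a,\infty)$ and $P|_{[a,b]}$ has mean $z/n$, where $b:=z-(n-1)a$. Part (iii) of the next lemma is the dual bound of Embrechts and Puccetti \cite{EP}.

\begin{lemma}\label{balanced}
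~
\begin{itemize}
\item[(i)] Let $0<a'<z/n$, let $f$ be nonincreasing on $[a',\infty)$, and let $P|_{[a',z-(n-1)a']}$ have mean at most $z/n$. Then some $a\in[a',z/n)$ is balanced for $z$.
\item[(ii)] If $a$ is balanced for $z$, then $P|_{[a,b]}$ is $z$-mixable, $f_z$ is nondecreasing on $(0,a]$, and $f(a)>f_z(a)$.
\item[(iii)] In that case $\mu(S\ge z')\le P[a,b]+n\bar F(b)$ for all $\mu\in\cM_n(P)$ and $z'\ge z$, with strict inequality if $z'>z$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d:=z/n-a$, so that $b-z/n=(n-1)d$.

(i) The integral $\int_a^b(x-z/n)f(x)\,dx$ is continuous in $a$ and nonpositive at $a'$. As $d\downarrow0$ it is asymptotic to $f(z/n)((n-1)^2-1)d^2/2>0$.

(ii) The first claim is Proposition \ref{ww}, and the second is clear. For the third,
$$f(a)\frac{d^2}2\ge\int_a^{z/n}\Big(\frac zn-x\Big)f(x)\,dx=\int_{z/n}^b\Big(x-\frac zn\Big)f(x)\,dx\ge f(b)\frac{(n-1)^2d^2}2.$$
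Equality throughout would make the continuous function $f$ constant on $[a,b]$ with $f(a)=(n-1)^2f(b)$, which is impossible.

(iii) Let
\begin{equation}\label{psi}
\psi(x):=\min\Big\{\frac{(x-a)^+}{b-a},1\Big\}.
\end{equation}
If $S\ge z$, then either some $x_i\ge b$, or $\sum_i\psi(x_i)\ge(S-na)/(b-a)$. In both cases $\sum_i\psi(x_i)\ge1$. Moreover $n\int\psi\,dP=P[a,b]+n\bar F(b)$. For $z'>z$ replace $b$ in \eqref{psi} by $z'-(n-1)a$, which strictly lowers the integral.
\end{proof}

We next construct the largest sum. It puts much of its mass on $\{S=z\}$ and arranges the rest monotonically. For two variables, this principle appears in the directional coupling of Nutz and Wang \cite{NW}.

\begin{lemma}\label{upper}
Let $f$ be nonincreasing on $[v,\infty)$. Then $\zeta$ is a continuous increasing bijection from $(\alpha,1]$ onto $(nv,z^*]$, and $\cC(z)=\emptyset$ for $z>z^*$. For $nv\le z\le z^*$ there is $\mu_z^+\in\cC(z)$ under which $S$ is largest in convex order within $\cC(z)$. It satisfies $\mu_z^+(S<z)=\alpha$ and $\int S^2d\mu_z^+=V^+(z)$. The function $V^+$ is continuous and strictly decreasing.
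\end{lemma}

\begin{proof}
\emph{Step 1: the function $\zeta$.} Let $L:=(\beta-\alpha)/n$. Then $A_{\alpha,\beta}(u)$ is the average of $H_{\alpha,\beta}$ over $[u,L]$, so
\begin{equation}\label{deriv}
A_{\alpha,\beta}'(u)=\frac{A_{\alpha,\beta}(u)-H_{\alpha,\beta}(u)}{L-u}.
\end{equation}
Extend $A_{\alpha,\beta}$ continuously to $u=L$ and write $u=\theta L$ with $\theta\in[0,1]$. The value $A_{\alpha,\beta}(\theta L)/n$ is the average of $F^{-1}$ over an interval. The endpoints of this interval are continuous in $(\alpha,\beta,\theta)$ and nondecreasing in $\beta$, the right one strictly. Hence $\zeta$ is continuous and strictly increasing, with $\zeta(\alpha+)=nv$. The same argument shows that $z^*$ depends continuously on $\alpha$.

Fix $z=\zeta(\beta)$ and a minimizer $u$. Since $n\ge3$, we have $H_{\alpha,\beta}'(L)>0$, and so $u<L$. Put
$$a:=F^{-1}(\alpha+(n-1)u),\qquad b:=F^{-1}(\beta-u),\qquad B:=F^{-1}(\beta)\le\infty.$$
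Then $P|_{[a,b]}$ has mean $z/n$. By \eqref{deriv} there are two cases. Either $u=0$ and $b+(n-1)a\le z$, or $u>0$ and $b+(n-1)a=z$, so that $a$ is balanced. If $\beta=1$, then $H_{\alpha,\beta}(0+)=\infty$, so $u>0$, and $P[a,b]+n\bar F(b)=p$. By Lemma \ref{balanced}(iii), $\cC(z')$ is therefore empty for $z'>z^*$.

\emph{Step 2: the coupling.} For $z=nv$ take $x_1=\ldots=x_n$, which gives the largest sum in all of $\cM_n(P)$. Now let $z=\zeta(\beta)$. Place the restrictions of $P$ to $(0,v)$ and $(B,\infty)$ on the diagonal $x_1=\ldots=x_n$. Use Proposition \ref{ww} to place $P|_{[a,b]}$ on $\{S=z\}$. If $u=0$, this exhausts $P$, and $J$ is empty.

Suppose $u>0$, and put $b':=z-(n-1)v>b$. By \eqref{fill}, we can place $P|_{(b,b')}$ together with the density $f_z$ on $(v,a)$ on $\{S=z\}$. Denote the left-hand side of \eqref{defy} by $R(y)$. By Lemma \ref{balanced}(ii), $R'=f-f_z>0$ on $[v,a]$. Also $R(v)=(n-1)F(b')$ and $R(a)=(n-1)\beta$. Thus $b'<B$, and $y(\cdot)$ is an increasing bijection from $J=(b',B)$ onto $(v,a)$. It carries $(n-1)P|_J$ to the measure with density $f-f_z$ on $(v,a)$. The star of $(P|_J,y(\cdot))$ therefore uses exactly what is left of $P$.

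Let $\mu_z^+$ be the sum of these pieces. Then $\mu^+_z(S<z)=\alpha$ and $\int S^2d\mu_z^+=V^+(z)$.

\emph{Step 3: maximality.} For each $t\ge0$ we find a continuous function $\chi_t$ with $0\le\chi_t\le t$ and a number $\kappa_t\in[0,t]$ such that
\begin{equation}\label{cert}
(t-S)^+\le\sum_i\chi_t(x_i)+\kappa_t1_{\{S<z\}}
\end{equation}
on $(0,\infty)^n$, with equality $\mu_z^+$-almost surely. Integration then shows that $\mu_z^+$ maximizes $\int(t-S)^+d\mu$ over $\cC(z)$. Since the mean of $S$ is fixed, this is maximality in convex order.

For $t\le nv$ and for $t\ge nB$, take $\chi_t(\xi)=(t/n-\xi)^+$ and $\kappa_t=0$. For $t=z$, take $\chi_t(\xi)=(v-\xi)^+$ and $\kappa_t=z-nv$. In these cases \eqref{cert} and the equality are immediate.

Let $t_1:=z$ if $u=0$, and $t_1:=B+(n-1)a$ if $u>0$. Every finite $t\in(z,t_1]$ can be written as $t=x+(n-1)y$ with $b'<x\le B$ and $y=y(x)$, where $y(B):=a$. Put $w:=z-(n-1)y\in[b,b')$, so that $x-w=t-z$. With $\psi$ from \eqref{psi}, define
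$$\kappa_t:=x-y,\qquad\chi_t(\xi):=\begin{cases}(y-\xi)^++(t-z)\psi(\xi)&\text{if }\xi\le w,\\ (x-\xi)^+&\text{if }\xi\ge w.\end{cases}$$
Note that $\chi_t(\xi)\ge(y-\xi)^+$ for all $\xi$. The right-hand side of \eqref{cert} is nonnegative, and it is at least $t-S$ in each of the following cases.
\begin{itemize}
\item If $S<z$, it is at least $\sum_i(y-x_i)+x-y=t-S$.
\item If some $x_j>w$, it is at least $x-x_j+\sum_{i\ne j}(y-x_i)=t-S$.
\item If $S\ge z$ and all $x_i\le w$, it is at least $(t-z)\sum_i\psi(x_i)\ge t-z$.
\end{itemize}
We check equality on each piece of $\mu_z^+$. On the lower diagonal both sides are $t-S$, and on the upper diagonal both vanish. On the piece with marginals $P|_{[a,b]}$ we have $\sum_i\psi(x_i)=1$, so both sides are $t-z$. On the two stars one coordinate is some $\xi>b$ and the others have a common value $\eta<a$. If $\xi\le w$, then $\eta\ge y$ and both sides are $t-z$. If $w<\xi\le x$, then $\eta\le y$ and both sides are $t-S$. If $\xi>x$, then $\eta>y$ and both sides vanish.

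It remains to treat $t$ in the intervals $(nv,z)$ and $(t_1,nB)$. There we define $(\chi_t,\kappa_t)$ by linear interpolation between the endpoints. Inequality \eqref{cert} persists because $(t-S)^+$ is convex in $t$. Equality persists because $S$ avoids both intervals under $\mu_z^+$.

\emph{Step 4: the function $V^+$.} If $z<z'$, then $\mu_{z'}^+\in\cC(z)$, while $\mu_z^+(S<z')>\alpha$. The two laws of $S$ are thus ordered and distinct, so $V^+(z')<V^+(z)$. The function $R$ is concave on $[v,z/n]$ and $R'(y(x))>0$ for $x\in J$. Hence $y(x)$ depends continuously on $z$. As $y(x)\le x$, dominated convergence shows that $V^+$ is continuous.
\end{proof}

We turn to the smallest sum. Suppose that
\begin{equation}\label{ubar}
H(\bar u)\le nm_-\quad\text{for some }\bar u\in(0,p/n].
\end{equation}
Since $A(\bar u)>nm_-$, $A(0)=nm$ and $H(0+)=\infty$, the number $u_0$ exists and $u_0<\bar u$. On $(0,u_0)$ we have $H>A$, so $A$ is strictly decreasing there, by \eqref{deriv} with $(0,1)$ in place of $(\alpha,\beta)$. In particular,
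\begin{equation}\label{Abound}
A(u)\le\min\{nm,H(u)\}\qquad(0<u\le u_0).
\end{equation}

\begin{lemma}\label{lower}
Assume \eqref{ubar}, and let $H$ be strictly decreasing on $(0,u_0]$. For $z\ge z_0$ and $u=u(z)$ put
$$\lambda_z:=\alpha\delta_c+(p-nu)\delta_z+n\int_0^u\delta_{H(t)}\,dt.$$
Under every $\mu\in\cC(z)$, the law of $S$ dominates $\lambda_z$ in convex order. For $z=z_0$ this holds under every $\mu\in\cM_n(P)$. If $\cC(z)\neq\emptyset$, then
\begin{equation}\label{range}
nm_-\le c\le z_0\le z\le nm_+.
\end{equation}
\end{lemma}

\begin{proof}
The law $\lambda_z$ has mean $nm$. From $A(u_0)=z_0$ we get $c(z_0)=z_0$. Since $nu_0<p$, the function $\alpha c(z)=nm-pz-n\int_0^{u_0}(H-z)^+$ is decreasing. So $c\le z_0$.

For $t\ge z$ we use the bound underlying \cite{WW,BJW}. Let
$$a_t:=F^{-1}((n-1)u(t)),\quad b_t:=F^{-1}(1-u(t)),\quad h_t(x):=(x-b_t)^+-(a_t-x)^+.$$
Then $a_t<b_t$, $b_t+(n-1)a_t=t$, and
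\begin{equation}\label{ht}
(S-t)^+\ge\sum_ih_t(x_i).
\end{equation}
Indeed, if all $x_i\le b_t$, the right-hand side is nonpositive. If $x_j>b_t$, write $S-t=h_t(x_j)+\sum_{i\ne j}(x_i-a_t)$ and use $x-a_t\ge h_t(x)$. Moreover,
\begin{equation}\label{htint}
n\int h_t\,dP=n\int_0^{u(t)}(H-t)=\int(\xi-t)^+\lambda_z(d\xi).
\end{equation}
This gives the required comparison for $t\ge z$. For $c<t<z$ it follows from $(S-t)^+\ge(S-z)^++(z-t)1_{\{S\ge z\}}$ and $\mu(S\ge z)\ge p$. For $t\le c$ it follows from $(S-t)^+\ge S-t$. Only the middle range uses $\mu\in\cC(z)$, and it is empty when $z=z_0$.

Finally, if $\cC(z)\ne\emptyset$, then $\lambda_z$ is dominated in convex order by the law of $nx_1$. Comparing the means of the lower $\alpha$-tails and of the upper $p$-tails gives \eqref{range}.
\end{proof}

To realize $\lambda_z$, let
$$\eta_0(x):=F^{-1}\big((n-1)\bar F(x)\big),\qquad\nu:=P|_{[a_z,b_z]}.$$
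The star of $(P|_{(b_z,\infty)},\eta_0)$ has marginals $P-\nu$ and produces the last term of $\lambda_z$. The measure $\nu$ has mass $1-nu$, and by \eqref{Abound} its mean $A(u)/n$ is at most $\min\{m,z/n\}$. It therefore suffices to prove:
\begin{equation}\label{split}
\begin{gathered}
\text{there is a $z$-mixable measure $\gamma\le\nu$ of mass $p-nu$}\\
\text{such that $\nu-\gamma$ is mixable.}
\end{gathered}
\end{equation}
The remainder $\nu-\gamma$ then has mass $\alpha$ and mean $c/n$. We obtain a coupling $\mu_z^-\in\cC(z)$ under which $S$ has law $\lambda_z$ and second moment $V^-(z)$.

\begin{lemma}\label{attain}
Let $f$ be nonincreasing and assume \eqref{size}. Then the hypotheses of Lemma \ref{lower} hold, $z_0\le z^*$, and \eqref{split} holds for all $z\in[z_0,z^*]$.
\end{lemma}

\begin{proof}
Condition \eqref{ubar} holds with $\bar u=\bar F(r)$. The function $H$ is convex because $F^{-1}$ is. For $u<u_0$ we have $H(u)>A(u)>A(u_0)=H(u_0)$. Hence $H$ is strictly decreasing on $(0,u_0]$. For $z=z_0$ the measure $\nu$ is itself $z_0$-mixable by Proposition \ref{ww}. So $\cC(z_0)\ne\emptyset$ and $z_0\le z^*$.

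Fix $z\in[z_0,z^*]$. From $u<\bar u$, \eqref{size} and \eqref{range} we get
\begin{equation}\label{order}
a_z<z/n\le r/2,\qquad r<b_z,\qquad r+(n-1)a_z\le H(\bar u)\le c.
\end{equation}
Let ${\mathcal G}$ be the set of densities $h$ on $[a_z,b_z]$ of $z$-mixable measures for which $f-h$ is nonnegative, nonincreasing, and zero on $(r,b_z]$. If $h\in{\mathcal G}$ has mass $p-nu$, then $f-h$ has mean $c/n$, and it is mixable by \eqref{order} and Proposition \ref{ww}. Since ${\mathcal G}$ is convex, we only need one element of mass at least $p-nu$ and one of mass at most $p-nu$.

For the first, Lemma \ref{balanced}(i) gives a balanced $a\in[a_z,z/n)$. Put $b:=z-(n-1)a$ and
\begin{equation}\label{g1}
g_1:=f_z1_{[a_z,a)}+f1_{[a,b_z]}.
\end{equation}
By \eqref{fill} and Lemma \ref{balanced}(ii), $g_1\in{\mathcal G}$. Its mass is $P[a,b]+n\bar F(b)-nu$. Since $\cC(z)\ne\emptyset$, Lemma \ref{balanced}(iii) shows that this is at least $p-nu$.

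For the second, let $g_2$ and $g_3$ be the restrictions to $[a_z,b_z]$ of $\min(f,f(r))$ and of the function $g$ in \eqref{size}. Both are nonincreasing and have mass at most $p-n\bar u\le p-nu$. The differences
$$f-g_2=(f-f(r))^+,\qquad f-g_3=\big(\min(f,f(s))-f(r)\big)^+$$
are nonnegative, nonincreasing, and zero beyond $r$. As $g_2$ is constant on $[a_z,r]$, its mean is at least $r/2\ge z/n$.

By \eqref{size}, $\int_0^r(x-m)(f-g)\,dx\ge0$. Since $a_z\le A(u)/n\le m$, this remains true when the lower limit is raised to $a_z$ and $m$ is replaced by the mean $A(u)/n$ of $\nu$. Subtracting from $\int(x-A(u)/n)\,\nu(dx)=0$, we see that $g_3$ has mean at most $A(u)/n\le z/n$.

Some convex combination of $g_2$ and $g_3$ thus has mean $z/n$. Because $b_z+(n-1)a_z=z$, it is $z$-mixable by Proposition \ref{ww}. It is the required second element of ${\mathcal G}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
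If $\mu\in\cM_n(P)$ has $\int S^2d\mu=V$, a uniformly random permutation of the coordinates turns it into an element of $\cM_n(P,k)$ with the same law of $S$. So we may replace the covariance constraints by $\int S^2d\mu=V$.

(a) Continuity of $V^-$ is clear from its definition. If $z_0\le z<z'\le z^*$, then $\mu_{z'}^-\in\cC(z)$, so $\lambda_{z'}$ dominates $\lambda_z$ in convex order. The two laws differ, since $\lambda_z$ gives mass more than $\alpha$ to $(-\infty,z')$. Thus $V^-(z)<V^-(z')$. Lemma \ref{upper} gives the claims on $V^+$, including $V^-(z^*)\le V^+(z^*)$. By Lemmata \ref{lower} and \ref{attain}, the minimum of $\int S^2d\mu$ on the convex set $\cM_n(P)$ is $V^-(z_0)$. The maximum is $V^+(nv)$.

(b) Let $w$ be the right-hand side of \eqref{formula}, and first let $z>w$. Then $z>z^*$, or $V<V^-(z)$, or $V>V^+(z)$. By Lemmata \ref{upper} and \ref{lower}, no element of $\cC(z)$ has $\int S^2d\mu=V$. Hence $\WVaR_\alpha(P,k)\le w$.

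Now let $z<w$. We need a coupling with $\int S^2d\mu=V$ and $\mu(S<z)<\alpha$. At the two extreme values of $V$, take $\mu_{z_0}^-$ and $\mu_{nv}^+$. For the other values, extend $V^-$ and $\mu^-_z$ constantly to $z<z_0$, and $V^+$ and $\mu^+_z$ constantly to $z<nv$. Part (a) gives $V^-(z)<V<V^+(z)$. Since $z<z^*$ and $z^*$ is continuous in $\alpha$, Lemma \ref{upper} at a slightly smaller level provides $\mu'\in\cM_n(P)$ with $\mu'(S<z)<\alpha$. A suitable mixture of $\mu_z^-$, $\mu_z^+$ and $\mu'$, with a small positive weight on $\mu'$, has both required properties.

If $V>V^+(z^*)$, we can use $\mu_{z^*}^+$ in place of $\mu_z^-$ in this mixture. Then only Lemma \ref{upper} is needed, which proves the first claim of Remark \ref{rem}(2).

(c) Let $V=V^-(z)$ with $z>z_0$, so that $c<z$. Set
$$\varphi_-:=2(z-c)h_z+2\int_z^\infty h_t\,dt.$$
This function is continuous on $(0,\infty)$, since $a_t\to0$ and $b_t\ge t/n$. It is $P$-integrable, since $\int_z^\infty(x-b_t)^+dt\le nx^2/2$, $\int(a_t-x)^+P(dx)\le(n-1)a_zu(t)$ and $\int_z^\infty u(t)\,dt=\int_0^u(H-z)<\infty$. We have
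$$(S-c)^2\ge(z-c)^21_{\{S\ge z\}}+2(z-c)(S-z)^++2\int_z^\infty(S-t)^+dt,$$
with equality if $S=c$ or $S\ge z$. Together with \eqref{ht}, this yields
\begin{equation}\label{duallow}
1+\frac{\sum_i\varphi_-(x_i)-(S-c)^2}{(z-c)^2}\le1_{\{S<z\}}.
\end{equation}
After expanding the square, the left-hand side defines an element of ${\mathcal U}(z)$ with $\tau=-(z-c)^{-2}$. By \eqref{htint}, both sides have $\mu_z^-$-integral $\alpha$.

Finally, let $V=V^+(z)$ with $nv<z<z^*$, so that $B<\infty$. In the notation of \eqref{cert}, set
$$\varphi_+(x):=2\int_0^\infty\Big(\chi_t(x)+x-\frac tn\Big)dt,\qquad\kappa:=2\int_0^\infty\kappa_t\,dt\in(0,\infty).$$
For $t\ge nB$ the first integrand is $(x-t/n)^+$. So $\varphi_+$ is continuous and of quadratic growth. Add $S-t$ to both sides of \eqref{cert}, integrate over $t$ and use \eqref{square}. This gives
\begin{equation}\label{dualup}
\frac1\kappa\Big(S^2-\sum_i\varphi_+(x_i)\Big)\le1_{\{S<z\}},
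\end{equation}
and both sides have $\mu_z^+$-integral $\alpha$. In each case we have found a primal and a dual feasible point of value $\alpha$, so both are optimal by \eqref{duality}.
\end{proof}

\section{Proof of Theorem \ref{variant}}

Lemma \ref{upper} applies at the level $\alpha$ and at slightly smaller levels, because $M<v$. So we only have to establish the conclusions of Lemma \ref{attain}. The remainder $\nu-\gamma$ need no longer have a monotone density, and we need another criterion for mixability.

Mao, Wang and Wang \cite{MWW} proved the following: if $j\ge3$, every law dominated in convex order by the uniform law on $[0,j]$ is the law of a sum of $j$ variables that are uniform on $[0,1]$. We deduce a relative of the criterion in \cite{PWW}, which asks for a lower bound on the density over the whole support.

\begin{lemma}\label{mix}
Let $\rho$ be a measure on $[0,r]$ of mass at most one, with density at least $\delta>0$ on an interval $I$ of length $l$. If $j:=\lfloor n\delta l\rfloor\ge3$ and $jl\ge4r$, then $\rho$ is mixable.
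\end{lemma}

\begin{proof}
We may normalize $\rho$. Then $\rho=\frac jn\,U_I+\frac{n-j}n\,\rho'$, where $U_I$ is the uniform law on $I$ and $\rho'$ is a law on $[0,r]$ with quantile function $G^{-1}$. Let $U$ be uniform on $(0,1)$, and put
$$Y_i:=G^{-1}\Big(\frac{i-1+U}{n-j}\Big)\quad(1\le i\le n-j),\qquad T:=\sum_iY_i,$$
with $T=0$ if $j=n$. The laws of the $Y_i$ add up to $(n-j)\rho'$. By telescoping, $T$ ranges over an interval of length at most $r$.

Hence ${\mathbb E}T-T$ is dominated in convex order by $\frac12(\delta_{-r}+\delta_r)$. This law is dominated by the uniform law on $[-2r,2r]$, and so by the uniform law on $[-jl/2,jl/2]$. By \cite{MWW}, on an extension of the probability space there are $Z_1,\ldots,Z_j$ with law $U_I$ such that $T+Z_1+\ldots+Z_j$ is constant. Now permute the $n$ variables $Y_i$, $Z_i$ uniformly at random.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variant}]
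Let $m'$ be the mean of $P|_{[M,\infty)}$, so that $M<m'<m_+$. Fix $m''\in(m',m_+)$ and put
$$I:=[M/2,M],\qquad\theta_0:=1-\frac{m'}{m''},\qquad\delta:=\frac{\theta_0\,\alpha p}4\min_If.$$
Choose $0<\varepsilon<\min\{m_-,\ m'-M,\ \delta M^2/16\}$, and let $r:=\varepsilon n$ and $\bar u:=\bar F(r)$. The finite second moment gives $n^2\bar u\to0$. All statements below hold for $n$ beyond a threshold that does not depend on $z$. In particular, by Lemma \ref{mix},
\begin{equation}\label{crit}
\text{every $\rho\le P|_{[0,r]}$ with density at least $\delta$ on $I$ is mixable.}
\end{equation}

We first show that
\begin{equation}\label{capacity}
f(y)\ge2(n-1)^2f(x)\qquad\text{if } x\ge r\text{ and }\eta_0(x)\le y\le m_+.
\end{equation}
For $x\ge r$ we have $(n-1)\bar F(x)\le\bar F(x)^{1/2}$, so $\eta_0(x)\le F^{-1}(\bar F(x)^{1/2})\le M/2$. As $f$ is nondecreasing on $(0,M]$, it follows that $f(\eta_0(x))\ge(n-1)\bar F(x)/\eta_0(x)$. Using $n\le x/\varepsilon$, we obtain
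$$\frac{(n-1)^2f(x)}{f(\eta_0(x))}\le\frac1\varepsilon\,\frac{xf(x)}{\bar F(x)}\,F^{-1}\big(\bar F(x)^{1/2}\big),\qquad(n-1)^2f(x)\le\frac{2x\bar F(x/2)}{\varepsilon^2}.$$
Both bounds tend to zero uniformly in $x\ge r$. Since $f(y)\ge\min\{f(\eta_0(x)),f(m_+)\}$, this proves \eqref{capacity}.

By \eqref{capacity}, $H'(\bar F(x))=(n-1)^2/f(\eta_0(x))-1/f(x)<0$ for $x\ge r$. So $H$ is strictly decreasing on $(0,\bar u]$. Also $H(\bar u)/n\to\varepsilon<m_-$, so the hypotheses of Lemma \ref{lower} hold. We have $z_0\le nm$ by \eqref{Abound}. On the other hand, $z^*/n$ is at least the average of $F^{-1}$ over $[\alpha,1-p/n]$, which tends to $m_+>m$. Thus $z_0\le z^*$.

Fix $z\in[z_0,z^*]$. It remains to prove \eqref{split}. Put $a':=(z-r)/(n-1)$; by \eqref{range}, $a'<z/n\le m_+<r$. For $y\in[a_z,a']$, the point $x=z-(n-1)y$ lies in $[r,b_z]$. Hence $H(\bar F(x))\le z$, that is, $\eta_0(x)\le y$. By \eqref{capacity},
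\begin{equation}\label{half}
f_z\le f/2\quad\text{on }[a_z,a'].
\end{equation}
Let $\gamma_0$ have the density $f_z1_{[a_z,a']}+f1_{[r,b_z]}$. By \eqref{fill} it is $z$-mixable, and its mass is $n\bar u-nu<p-nu$. The measure $\rho:=\nu-\gamma_0$ satisfies $0\le\rho\le P|_{[0,r]}$. It has mass $1-n\bar u$, mean at most $z/n$, and density at least $f/2$ on $I$.

\emph{Case $z\ge nm'$.} Here $a'\ge M$, and Lemma \ref{balanced}(i) gives a balanced $a\in[M,z/n)$. As before, $g_1$ from \eqref{g1} is $z$-mixable and has mass at least $p-nu$. We have $g_1\le f/2$ on $[a_z,M)$ by \eqref{half}, and $g_1\le f$ on $[M,b_z]$ by Lemma \ref{balanced}(ii). Let $\gamma$ be the convex combination of $\gamma_0$ and $g_1(x)\,dx$ with mass $p-nu$. Then \eqref{crit} applies to $\nu-\gamma$.

\emph{Case $z<nm'$.} Put $p':=p-n\bar u\ge p/2$. Let $\rho_1$ be the upper tail of $\rho$ with mass $p'$, and let $\rho_2$ be the multiple of $\rho$ with mass $p'$. Since $P-\rho$ has mass $n\bar u$, the mean of $\rho_1$ is at least the average of $F^{-1}$ over $[\alpha,1-n\bar u]$, hence at least $m''$. The mean of $\rho_2$ is at most $z/n$. So $\rho_3:=(1-\theta)\rho_1+\theta\rho_2$ has mean $z/n$ for some $\theta\in[0,1]$. From $(1-\theta)m''\le z/n<m'$ we get $\theta\ge\theta_0$. Therefore
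$$\rho_3\ge\frac{\theta_0p}2\,\rho\qquad\text{and}\qquad\rho-\rho_3\ge\theta(\rho-\rho_2)\ge\theta_0\alpha\,\rho.$$
Both measures are mixable by \eqref{crit}, and $\gamma:=\gamma_0+\rho_3$ satisfies \eqref{split}.

All conclusions of Lemma \ref{attain} are now established, and the proof of Theorem \ref{main} applies without change.
\end{proof}

\end{document}
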